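# Three Poisoners per Byzantine User: The Equivalence Without Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, a Byzantine gradient attack that converges can be replaced by data poisoning, account for account (Farhadkhani et al., 2022). But Byzantine users need not converge. We ask how many poisoned accounts replace $f$ arbitrary Byzantine users under the smooth-$\ell_2$ defense, once the honest users have enough data to learn their own models. We show that the answer is $3f$, up to one account. After a burn-in, every model visited under any gradient attack can be obtained from $3f+1$ fixed poisoned datasets. Conversely, a spiral attack in the plane reaches models that are arbitrarily far from everything $3f-2$ poisoners can obtain. The factor 3 is independent of the dimension, the number of rounds, the number of honest users and their heterogeneity. It comes from a sharp stability theorem for the geometric median: along a gradient flow with adversarial errors of norm at most $b$, a gradient norm that starts below $a\ge b$ never exceeds $a+2b$. No such dimension-free bound holds for general convex losses.

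## 1. Introduction

A platform that learns from its users must decide which of their actions to distrust. Some users can only fabricate data. Others control their devices, and can send a different forged gradient at every round (Blanchard et al., 2017). A guarantee against the first kind is easier to establish, as it concerns the minimum of a fixed loss. It is therefore useful to know what such a guarantee is worth against the second kind.

Farhadkhani et al. (2022) proved that, in convex personalized learning, the two kinds of users can reach the same global models, provided that the forged gradients converge. They also recommended the $\ell_2$ and smooth-$\ell_2$ regularizations, which cap the force that any account exerts on the global model.

This cap is what makes convergence a real restriction. A converging attacker must end at a model where it can balance the honest users. Any other attacker only needs to pass through its target when the model is deployed. It can even let the honest gradients carry it there. How many poisoners is this freedom worth?

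**Contributions.** We answer this question in the regime for which local PAC\* learning was introduced, where each honest user's data nearly determine their local model.

Our main result is that $3f+1$ poisoners can reproduce every model visited under an attack by $f$ Byzantine users (Theorem 1). It covers personalized linear and logistic regression. As a corollary, any guarantee on the global model against $3f+1$ poisoners holds, round by round, against $f$ Byzantine users.

The core of the proof is a sharp bound on perturbed gradient flows of sums of distances (Theorem 2). It relies on identities specific to the Euclidean distance, and it fails for quadratic losses.

Finally, we present the *spiral attack*, which $3f-2$ poisoners cannot imitate (Theorem 3). The factor 3 is thus optimal. The case $f=1$ shows that convergence cannot be dropped from the original equivalence.

**Related work.** Farhadkhani et al. (2024) showed that the two threat models lead to the same order of worst-case optimization error. Boudou et al. (2026) separated them in terms of algorithmic stability. These works compare worst cases over a class of problems, whereas we reproduce a given model on a given problem. Bouaziz et al. (2024) imitate gradient attacks on neural networks experimentally, by crafting poisons during training.

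Robust aggregation can be analyzed as descent with inexact gradients (Gaucher et al., 2026). The usual guarantees bound the loss, or the gradient norm averaged over rounds (Karimireddy et al., 2022; Allouah et al., 2023). We need to bound the gradient norm at *every* round. For linear dynamics, this is a question of maximal regularity in the supremum norm, which fails in infinite-dimensional Hilbert spaces (Baillon, 1980). Similarly, the last iterate of the constant-step subgradient method pays a factor that grows with the dimension (Beretta et al., 2026). Like that work, our proof examines extremal visits to level sets.

That the models within a strategic voter's reach are described by the norm of the honest gradient was observed by El-Mhamdi et al. (2023) for the geometric median. Such sets are the geometric quantile regions of Chaudhuri (1996). To our knowledge, no bound independent of the dimension and the horizon was known on how many quantile levels a time-varying adversary can cross.

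**Structure of the paper.** Section 2 sets up the model. Section 3 states the equivalence and reduces it to the stability theorem, which Section 4 derives from three lemmas. Section 5 describes the spiral attack, and Section 6 concludes. The Appendix contains the remaining proofs.

## 2. The Personalized Learning Framework

We use the framework of Farhadkhani et al. (2022), with Euclidean norms throughout. Each user $n$ has a dataset $\mathcal D_n$ and a local model $\theta_n\in\mathbb R^d$. Together with the global model $\rho\in\mathbb R^d$, the local models are trained to minimize

$$\sum_n \mathcal L(\theta_n,\mathcal D_n)+\sum_n\mathcal R(\rho,\theta_n),\qquad \mathcal R(\rho,\theta)\triangleq\lambda\sqrt{1+\|\rho-\theta\|^2}. \tag{1}$$

The local losses are convex, differentiable and nonnegative. Let $\theta_n(\rho)$ be the unique minimizer of $\mathcal L(\cdot,\mathcal D_n)+\mathcal R(\rho,\cdot)$. There are $H$ honest users, and we define the *honest loss*

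$$\mathcal F(\rho)\triangleq\sum_{n=1}^H\big(\mathcal L(\theta_n(\rho),\mathcal D_n)+\mathcal R(\rho,\theta_n(\rho))\big).$$

It is convex, as a partial minimum of a convex function. Freezing the local models gives an $H\lambda$-smooth upper bound that touches it at $\rho$. Hence $\mathcal F$ is $H\lambda$-smooth, and $\nabla\mathcal F(\rho)=\sum_n\nabla_\rho\mathcal R(\rho,\theta_n(\rho))$.

### 2.1 Accurate Datasets

We assume throughout that the loss is *gradient-PAC\**. That is, for each preferred model $\theta^\dagger$, there are $C_1,C_2>0$ and $\alpha<1$ such that an honest dataset $\mathcal D$ of $I$ points satisfies

$$(\theta-\theta^\dagger)\cdot\nabla\mathcal L(\theta,\mathcal D)\ge C_1I\min\{\|\theta-\theta^\dagger\|,\|\theta-\theta^\dagger\|^2\}-C_2I^\alpha\|\theta-\theta^\dagger\| \tag{2}$$

for all $\theta$, with probability tending to 1 as $I\to\infty$. Farhadkhani et al. (2022, Lemma 4) proved this for logistic regression and for least squares with sub-Gaussian noise, when the query distribution is bounded and spans $\mathbb R^d$.

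**Definition 1.** The dataset of user $n$ is *$\varepsilon$-accurate* for the preferred model $\theta_n^\dagger$ if $\|\theta_n(\rho)-\theta_n^\dagger\|\le\varepsilon$ for all $\rho$.

**Lemma 1.** *For any $\varepsilon>0$, an honest dataset of $I$ points is $\varepsilon$-accurate with probability tending to 1.*

*Proof.* By optimality, $\|\nabla\mathcal L(\theta_n(\rho),\mathcal D_n)\|\le\lambda$. So (2) gives $\min\{1,\|\theta_n(\rho)-\theta_n^\dagger\|\}\le(\lambda+C_2I^\alpha)/(C_1I)$ for all $\rho$. ∎

When the honest datasets are $\varepsilon$-accurate, the honest loss behaves like a smoothed geometric median objective:

$$\sup_\rho\|\nabla\mathcal F(\rho)-\nabla F^\dagger(\rho)\|\le H\lambda\varepsilon,\qquad F^\dagger(\rho)\triangleq\sum_{n=1}^H\mathcal R(\rho,\theta_n^\dagger). \tag{3}$$

### 2.2 Two Kinds of Attacks

**Gradient attack.** At each round, $f\ge1$ Byzantine users each send any plausible gradient, that is, any vector of norm at most $\lambda$. They may collude and may know everything. The server computes

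$$\rho^{t+1}=\rho^t-\eta_t\big(\nabla\mathcal F(\rho^t)+g^t\big),\qquad\|g^t\|\le f\lambda .$$

**Data poisoning.** Instead, $k$ accounts join the honest users with fixed, fabricated datasets, and (1) is minimized faithfully.

**Definition 2.** A model $\rho$ is *$k$-poisonable* if, for every $\varepsilon>0$, there are $k$ datasets for which (1) has a minimum, and every minimum has its global model within $\varepsilon$ of $\rho$.

As in the original equivalence, these datasets may be large, and may depend on the target and on the honest data.

## 3. The Equivalence Without Convergence

We now state our main result.

**Theorem 1 (Three poisoners per Byzantine user).** *Let $k\ge f$ be an integer. Assume that the honest datasets are $\frac1{8H}$-accurate and that $0<\eta_t\le\frac{1}{40k\lambda H}$. Consider any gradient attack by $f$ users.*

1. *If $\rho^0$ is $k$-poisonable, then every iterate is $(k+2f+1)$-poisonable. In particular, if $\rho^0$ minimizes $\mathcal F$, then every iterate is $(3f+1)$-poisonable.*
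2. *For any $\rho^0$, the iterate $\rho^T$ is $(3f+1)$-poisonable as soon as $\sum_{t<T}\eta_t>8\mathcal F(\rho^0)/\lambda^2$.*

The proof, given in Appendix A, measures both kinds of attacks by the norm of the honest gradient.

### 3.1 Data Poisoning and the Honest Gradient

The following lemma adapts the reduction of Farhadkhani et al. (2022) to several accounts.

**Lemma 2.** *If $\rho$ is $k$-poisonable, then $\|\nabla\mathcal F(\rho)\|\le k\lambda$. If $\|\nabla\mathcal F(\rho)\|<k\lambda$, then $\rho$ is $k$-poisonable.*

*Sketch of proof.* At a minimum, the poisoners cancel the honest gradient. Each exerts a force of norm at most $\lambda$, and can approximate any smaller force by labeling data with a suitable model.

### 3.2 Gradient Attacks and Perturbed Flows

A *median objective* is a finite sum

$$F(x)=\sum_j\omega_j\sqrt{\delta_j^2+\|x-\theta_j\|^2},\qquad \omega_j,\delta_j>0 .$$

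A *$b$-path* of $F$ is a Lipschitz curve $x:[0,T]\to\mathbb R^d$ such that $\|\dot x+\nabla F(x)\|\le b$ almost everywhere. By (3), a gradient attack with small steps traces a $b$-path of $F^\dagger$, with $b$ slightly above $f\lambda$.

**Theorem 2 (Stability of the geometric median).** *Let $x$ be a $b$-path of a median objective $F$, and let $a\ge b>0$. Then*

$$\|\nabla F(x(0))\|\le a\quad\Longrightarrow\quad\|\nabla F(x(T))\|\le a+2b .$$

*For every $d\ge2$ and all $a\ge b>0$, this bound cannot be lowered.*

Letting $\delta_j\to0$ gives the same bound for the unsmoothed geometric median, along paths that avoid the points $\theta_j$.

Convexity alone cannot yield such a theorem, as the following standard example shows. Take $F(x)=\frac12\sum_{i=1}^d2^ix_i^2$, start at $0$, and let $T=1$. Push along coordinate $i$ with force $b$ while the remaining time lies in $[2^{-i},2^{1-i}]$. Each coordinate of the final gradient then equals $(e^{-1}-e^{-2})b$, so its norm is of order $b\sqrt d$.

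### 3.3 A Resilience Corollary

The original equivalence carries impossibility results from gradient attacks to data poisoning. Since Theorem 1 covers all gradient attacks, it carries guarantees in the other direction.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that a closed set of models contains the learned global model under every poisoning by $3f+1$ accounts. Then it contains every iterate after the burn-in of part 2, under every gradient attack by $f$ users.*

For instance, the set may consist of the models whose score on a given query lies in a given closed interval.

## 4. Why the Geometric Median Is Stable

We now prove the bound of Theorem 2, deferring three lemmas to Appendix B. Rescale $F$ and time so that $b=1$, and translate so that $x(T)=0$. Put $c\triangleq a+1\ge2$, and suppose for contradiction that

$$\|\nabla F(0)\|>c+1. \tag{4}$$

For $z\ne0$, write $\hat z=z/\|z\|$ and define

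$$S(z)\triangleq\frac{F(z)-F(0)}{\|z\|},\qquad B(z)\triangleq\nabla F(z)\cdot\hat z-S(z)\ge0 .$$

The chord slope $S$ is at most $c-1$ at the start of the path, and exceeds $c$ near its end. We study how it crosses these two levels. Note that the dilation $F\mapsto F(r\,\cdot)/r$, with space and time rescaled accordingly, preserves all our assumptions.

**Lemma 3 (The crossing).** *After a dilation, the reversed path contains a Lipschitz arc $z(\sigma)$, $0\le\sigma\le\Sigma$, with $\|z(\sigma)\|=e^\sigma$. Its endpoints $w=z(0)$ and $y=z(\Sigma)$ satisfy $S(w)=c$, $S(y)=c-1$ and $\|y\|\ge100$. Moreover, with $q\triangleq\|\nabla F(w)-cw\|$ and $v\triangleq\|d\hat z/d\sigma\|$,*

$$2B(w)\le q(1-q),\qquad\int_0^\Sigma e^{-\sigma}B(z)\,(1+v^2)\,d\sigma\le\frac17. \tag{5}$$

View $\mathbb R^d$ as a hyperplane of $\mathbb R^{d+1}$. Then $F(x)=\sum_j\omega_j\|x-p_j\|$, with *anchors* $p_j=(\theta_j,\delta_j)$. We measure the weight of the anchors near the end of the path by

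$$K\triangleq\sum_j\frac{\omega_j}{\|w-p_j\|+4\|p_j\|},\qquad\kappa\triangleq K-c-B(w).$$

**Lemma 4 (A large final gradient requires nearby anchors).** *We have*

$$\|\nabla F(0)\|\le c+4B(w)+\kappa+\sqrt{\kappa^2+q^2}.$$

*Sketch of proof.* This is a local form of the co-coercivity inequality of Baillon and Haddad (1977), in which $K$ replaces the smoothness constant.

**Lemma 5 (Nearby anchors obstruct the crossing).** *We have $2\kappa\le(1-q)(1-3q)$.*

*Sketch of proof.* A distance function curves equally in all transverse directions. So a nearby anchor raises $S(y)$, whichever way the path has turned. The exceptions are anchors that lie ahead of the path at one end of the arc and behind it at the other. The path must pass by each of these, and (5) limits their total weight.

*Proof of the bound in Theorem 2.* By (5), we have $q\le1$, so $m\triangleq q^2+(1-q)^2$ lies in $(0,1]$. Moreover, $4B(w)\le1-m$. Lemma 5 reads $2\kappa\le m-1+(1-q)^2$. Multiplying by $m$ gives

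$$2\kappa m\le m^2-m+(1-q)^2=m^2-q^2 .$$

Thus $\kappa<m$ and $\sqrt{\kappa^2+q^2}\le m-\kappa$. Lemma 4 now yields $\|\nabla F(0)\|\le c+(1-m)+m$, which contradicts (4). ∎

## 5. An Optimal Gradient Attack

Suppose that almost $2f$ honest users prefer the origin, while distant users pull the model westward with a total force just below $f\lambda$. Holding the model west of the origin then takes about $f$ accounts. Holding it east of the origin takes about $3f$.

The *spiral attack* first drags the model far to the west. It then lets the honest users pull the model back, and spends all its force sideways. The users at the origin exert no sideways force, and the distant users are too weak to stop the rotation. The model thus spirals inward until it lies due east of the origin.

**Theorem 3 (The factor 3 is optimal).** *Let $d\ge2$, $f\ge1$ and $D>0$. There are $\varepsilon>0$ and preferred models for $H=4f-1$ honest users with the following property. Assume that their datasets are $\varepsilon$-accurate, that $\rho^0$ minimizes $\mathcal F$, that $0<\eta_t\le\frac1{40f\lambda H}$, and that $\sum_t\eta_t=\infty$. Then $f$ Byzantine users can reach a model at distance at least $D$ from every $(3f-2)$-poisonable model.*

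The proof is given in Appendix C, along with the sharpness of Theorem 2.

## 6. Conclusion

Against smooth-$\ell_2$ regularization with accurate honest data, an attacker who does not converge is worth three poisoners, in any dimension $d\ge2$ and however long training lasts. Our bounds place the worst-case number of accounts in $\{3f-1,3f,3f+1\}$, and we have not determined which value it takes. We also leave open whether the learning rate can be raised to order $1/(\lambda H)$.

## Ethics statement

The spiral attack uses the honest users' preferences and a specially arranged population. Its purpose is to determine the safety margin that a poisoning guarantee needs before it is applied to untrusted devices.

## References

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.

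Baillon, J.-B. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris*, 290, 1980.

Baillon, J.-B. and Haddad, G. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.*, 26, 1977.

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

Blanchard, P., El-Mhamdi, E., Guerraoui, R., and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

Bouaziz, W., El-Mhamdi, E., and Usunier, N. Inverting gradient attacks makes powerful data poisoning. arXiv:2410.21453, 2024.

Boudou, T., Le Bars, B., Gupta, N., and Bellet, A. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. *ICML*, 2026.

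Chaudhuri, P. On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.*, 91, 1996.

El-Mhamdi, E., Farhadkhani, S., Guerraoui, R., and Hoang, L.-N. On the strategyproofness of the geometric median. *AISTATS*, 2023.

Farhadkhani, S., Guerraoui, R., Hoang, L.-N., and Villemaud, O. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, 2022.

Farhadkhani, S., Guerraoui, R., Gupta, N., and Pinot, R. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.

Gaucher, R., Dieuleveut, A., and Hendrikx, H. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

Karimireddy, S. P., He, L., and Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

# Appendix

## A. Proof of the Equivalence

### A.1 Proof of Lemma 2

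At a minimum $\rho^*$ of (1), the vector $-\nabla\mathcal F(\rho^*)$ is a sum of $k$ gradients of $\mathcal R$. Its norm is thus at most $k\lambda$, and the first claim follows by continuity.

Conversely, assume $\|\nabla\mathcal F(\rho)\|<k\lambda$. The map $\theta\mapsto\nabla_\rho\mathcal R(\rho,\theta)$ is onto the open ball of radius $\lambda$. So there is a model $\theta^\spadesuit$ such that $\rho$ minimizes the strictly convex function $\Psi\triangleq\mathcal F+k\mathcal R(\cdot,\theta^\spadesuit)$. Fix $\varepsilon>0$. On the sphere of radius $\varepsilon$ around $\rho$, the outward derivative of $\Psi$ has a positive minimum.

By Lemma 1, for every $\varepsilon'>0$ there is a dataset that is $\varepsilon'$-accurate for $\theta^\spadesuit$. Give it to all $k$ poisoners. After minimizing over local models, (1) becomes a convex function whose gradient is everywhere within $k\lambda\varepsilon'$ of $\nabla\Psi$. For small $\varepsilon'$, its outward derivative on the sphere is positive. It therefore has a minimum, and all its minima lie inside the sphere. ∎

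### A.2 Proof of Theorem 1

Dividing the losses by $\lambda$ and multiplying the learning rates by $\lambda$, we may take $\lambda=1$. We first prove that

$$\|\nabla\mathcal F(\rho^0)\|\le k+\tfrac18\quad\Longrightarrow\quad\|\nabla\mathcal F(\rho^t)\|\le k+2f+\tfrac78\ \text{ for all }t. \tag{6}$$

Set $a=k+\frac14$ and $b=f+\frac14$. By (3), $\|\nabla F^\dagger(\rho^0)\|\le a$. Interpolate the iterates linearly, spending time $\eta_t$ between $\rho^t$ and $\rho^{t+1}$. We show by induction that this is a $b$-path of $F^\dagger$.

Suppose that it is one up to $\rho^t$. Theorem 2 and (3) give

$$\|\nabla\mathcal F(\rho^t)\|\le a+2b+\tfrac18=k+2f+\tfrac78.$$

The speed on the next segment is thus at most $k+3f+\frac78\le5k$. Since $F^\dagger$ is $H$-smooth, its gradient moves by at most $5kH\eta_t\le\frac18$ along that segment. The total error there is at most $f+\frac18+\frac18=b$. This completes the induction and proves (6).

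Part 1 follows from (6) and Lemma 2. For its second sentence, use (6) with $k=f$.

For part 2, smoothness and $\eta_t\le1/H$ give

$$\mathcal F(\rho^{t+1})\le\mathcal F(\rho^t)-\tfrac{\eta_t}2\big(\|\nabla\mathcal F(\rho^t)\|^2-\|g^t\|^2\big).$$

Whenever $\|\nabla\mathcal F(\rho^t)\|>f+\frac18$, the loss thus drops by at least $\eta_t/8$. Since $\mathcal F\ge0$, this cannot happen at every $t<T$. Apply (6) with $k=f$, starting from a round where it does not happen, and conclude by Lemma 2. ∎

## B. Proofs of the Stability Lemmas

### B.1 Identities for One Anchor

Fix an anchor $p$. For $z\in\mathbb R^d$, let $\ell(z)=\|z-p\|$ and $u(z)=(z-p)/\ell(z)$, and write $\ell_0=\ell(0)$. For $z\neq0$, let

$$s(z)=\frac{\ell(z)-\ell_0}{\|z\|},\qquad\beta(z)=u(z)\cdot\hat z-s(z).$$

Then $S=\sum_j\omega_js_j$ and $B=\sum_j\omega_j\beta_j$, and $\nabla F$ is the projection of $\sum_j\omega_ju_j$ on $\mathbb R^d$. Since $p\notin\mathbb R^d$, we have $|s|<1$.

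Squaring $\ell=\ell_0+\|z\|s$ gives

$$-2p\cdot\hat z=2\ell_0s-\|z\|(1-s^2). \tag{7}$$

We substitute this into $u\cdot\hat z=(\|z\|-p\cdot\hat z)/\ell$, and then expand $\|u-s\hat z\|^2=1-s^2-2s\beta$. This yields

$$\beta=\frac{\|z\|(1-s^2)}{2\ell}>0,\qquad\frac{\ell_0}{\ell}(1-s^2)=\|u-s\hat z\|^2\ge(1-|s|)^2 . \tag{8}$$

### B.2 Proof of Lemma 3

Run the path backward from the origin. Its position $z$ and velocity $V$ satisfy $\|V-\nabla F(z)\|\le1$. Note that $\|z\|\nabla S(z)=\nabla F(z)-S(z)\hat z$.

**The arc.** After a short time $\tau$, we have $\|z/\tau-\nabla F(0)\|\le1+o(1)$. Hence, by (4),

$$S(z)=\nabla F(0)\cdot\hat z+o(1)\ge\sqrt{\|\nabla F(0)\|^2-1}-o(1)>c .$$

The radial velocity satisfies $V\cdot\hat z\ge S+B-1$. So $\|z\|$ increases as long as $S\ge1$. By convexity, $S\le\|\nabla F\|$, and $\|\nabla F(x(0))\|\le c-1$. The reversed path therefore reaches the level $S=c-1$.

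Let $y$ be the first point where it does, and let $w$ be the last point before $y$ with $S=c$. Between them, $c-1\le S\le c$. The radial velocity there is at least the minimum of $B$ on this compact arc, which is positive by (8). We may thus dilate so that $\|w\|=1$, and use $\sigma=\ln\|z\|$ as a Lipschitz parameter.

**The condition at $w$.** Put $N=\nabla F(w)-cw=\nabla S(w)$. If $N\cdot\nabla F(w)>\|N\|$, then by continuity $S$ would strictly increase just after $w$, contrary to the choice of $w$. Since $N\cdot w=B(w)$, we obtain $q^2+cB(w)\le q$. As $c\ge2$, this gives the first inequality of (5).

**A differential inequality.** Primes denote derivatives in $\sigma$. Let $\nu=\hat z'$, which is orthogonal to $\hat z$ and has norm $v$. Then $z'=\|z\|(\hat z+\nu)$, so that $S'=B+\nabla F\cdot\nu$.

The vector $\nu-v^2\hat z$ is orthogonal to $V$ and has norm $v\sqrt{1+v^2}$. Its inner product with $\nabla F$ is therefore at least $-v\sqrt{1+v^2}$. Since $\nabla F\cdot\hat z=S+B$, we get

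$$S'\ge B(1+v^2)+Sv^2-v\sqrt{1+v^2}.$$

Define $\mu(S)=\frac12\big(S-\sqrt{S^2-1}\big)$, which satisfies $\mu+\frac1{4\mu}=S$. By the AM–GM inequality,

$$v\sqrt{1+v^2}\le\mu(1+v^2)+\frac{v^2}{4\mu}=\mu+Sv^2.$$

Hence, almost everywhere,

$$S'\ge B(1+v^2)-\mu(S). \tag{9}$$

**The distance to $y$.** By (9), $\Sigma\ge\int_{c-1}^c dS/\mu(S)$. The function $1/\mu(S)=2\big(S+\sqrt{S^2-1}\big)$ is increasing. By concavity, $\sqrt{S^2-1}\ge\sqrt3(S-1)$ on $[1,2]$. So

$$\Sigma\ge\int_1^22\big(S+\sqrt3(S-1)\big)\,dS=3+\sqrt3>\ln100 .$$

**The integral bound.** Multiplying (9) by $e^{-\sigma}$ and integrating by parts gives

$$\int_0^\Sigma e^{-\sigma}B(1+v^2)\,d\sigma\le-e^{-\Sigma}+\int_0^\Sigma e^{-\sigma}\big(S-c+\mu(S)\big)\,d\sigma .$$

The function $S\mapsto S-c+\mu(S)$ is convex on $[c-1,c]$. It is negative at $c-1$, and equals $\mu(c)\le\mu(2)<\frac17$ at $c$. This gives the second inequality of (5). ∎

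### B.3 Proof of Lemma 4

For each anchor, write $\ell_1=\ell(w)$ and $\psi=\|u(w)-u(0)\|$. From $w=\ell_1u(w)-\ell_0u(0)$, we obtain

$$\beta(w)=\tfrac12\ell_0\psi^2,\qquad\big(u(w)-u(0)\big)\cdot w=\tfrac12(\ell_0+\ell_1)\psi^2 .$$

Let $\Delta=\nabla F(0)-\nabla F(w)$. By the Cauchy–Schwarz inequality,

$$\|\Delta\|^2\le\Big(\sum_j\omega_j\psi_j\Big)^2\le K\sum_j\omega_j(\ell_{1,j}+4\ell_{0,j})\psi_j^2=2K\big(3B(w)-\Delta\cdot w\big).$$

Thus $\|\Delta+Kw\|^2\le K^2+6KB(w)\le(K+3B(w))^2$. Moreover,

$$\nabla F(w)=(c+B(w))\,w+g_\perp,\qquad g_\perp\perp w,\qquad\|g_\perp\|\le q. \tag{10}$$

So $\|\nabla F(w)-Kw\|\le\sqrt{\kappa^2+q^2}$. Adding the two bounds gives

$$\|\nabla F(0)\|\le K+3B(w)+\sqrt{\kappa^2+q^2},$$

which is the claim. ∎

### B.4 Proof of Lemma 5

Let $r=\|y\|\ge100$ and $h=\|\hat y-w\|$. For each anchor, put $X=s(w)$ and $Z=s(y)$, so that $\ell_1=\ell_0+X$. Define

$$E=Z-X-u(w)\cdot(\hat y-w),\qquad A=\int_0^\Sigma e^{-\sigma}\beta(z)(1+v^2)\,d\sigma .$$

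**Preliminary bounds.** Convexity gives $\ell(y)\ge\ell_1+u(w)\cdot(y-w)$, which rearranges to $E\ge(1-1/r)\beta(w)$. By (8),

$$2\ell_1E\ge0.99\,(1-X^2). \tag{11}$$

Next, $2\ell_1u(w)\cdot(\hat y-w)=-h^2-2p\cdot\hat y+2p\cdot w$. Applying (7) at $y$ and at $w$ gives the identity

$$2\ell_1E=h^2-(Z-X)^2+(r-1)(1-Z^2). \tag{12}$$

Finally, along the arc, $s'=(u-s\hat z)\cdot(\hat z+\nu)$, so $|s'|\le\|u-s\hat z\|(1+v^2)$. By (8),

$$e^{-\sigma}\beta\,(1+v^2)=\frac{\|u-s\hat z\|^2(1+v^2)}{2\ell_0}\ge\frac{(1-|s|)\,|s'|}{2\ell_0}. \tag{13}$$

**Reduction to one anchor.** Let $\phi\in[0,\pi]$ be the angle between $w$ and $y$. By (10),

$$0\le\sum_j\omega_jE_j=-1-\nabla F(w)\cdot(\hat y-w)\le-1+(c+B(w))\frac{h^2}2+q\sin\phi . \tag{14}$$

In particular, $\phi>0$. Put $\gamma=\cot(\phi/2)\ge0$, so that $4/h^2=1+\gamma^2$ and $2\sin\phi/h^2=\gamma$. We claim that every anchor satisfies

$$\frac1{\ell_1+4\ell_0}\le\frac{2E}{h^2}+\frac73(1-\gamma)^2A. \tag{15}$$

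Summing (15) with weights $\omega_j$, and using (14) and (5), then gives

$$\kappa\le q\gamma-\frac{1+\gamma^2}2+\frac{(1-\gamma)^2}3=\frac{(1-q)(1-3q)}2-\frac{(\gamma-3q+2)^2}{6},$$

which proves the lemma. It remains to establish (15).

**Anchors for which the first term suffices.** By (12), the first term on the right of (15) is enough whenever

$$(Z-X)^2\le(r-1)(1-Z^2)+8\ell_0E. \tag{16}$$

If $|Z|\le0.98$, then (16) holds because $(1+|Z|)^2\le99(1-Z^2)$. So assume $\zeta\triangleq|Z|>0.98$, and put $\xi=-X\operatorname{sign}Z$. Then $|Z-X|=|\zeta+\xi|$.

- If $\zeta+\xi\le0$, then $(Z-X)^2\le(1-\zeta)^2\le1-Z^2$, so (16) holds.
- If $\zeta+\xi>0$ and $\xi\le0$, then $(Z-X)^2\le(1-|X|)^2\le8\ell_0E$ by (8) and (11), so (16) holds.

Now let $\xi>0$, so that $X$ and $Z$ have opposite signs. We have $\ell_0\ge0.99\,\ell_1$. This is clear if $X<0$. If $X>0$, then $Z<-0.98$, and the inequality $\ell(y)+\ell_0\ge r$ gives $\ell_0\ge r(1-Z)/2\ge99$, while $\ell_1\le\ell_0+1$. Hence, by (11),

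$$2\ell_0E\ge0.98\,(1-\xi^2). \tag{17}$$

If $\xi\le\frac12$, then $(Z-X)^2\le(1+\xi)^2\le3(1-\xi^2)\le8\ell_0E$, and (16) holds again.

**Anchors that the path passes by.** In the remaining case, $X$ and $Z$ have opposite signs, with $|X|=\xi>\frac12$ and $|Z|>0.98$. Along the arc, $s$ takes every value between them. So (13) gives

$$A\ge\frac1{2\ell_0}\int_{-1/2}^{0.98}(1-|s|)\,ds=\frac{0.4374}{\ell_0}\ge\frac3{7\ell_0}. \tag{18}$$

Put $\xi_0=h-0.98$. We show that $2\ell_0E\ge0.98(1-\xi_0^2)$. If $\xi\le\xi_0$, this follows from (17).

If $\xi>\xi_0$, then $|Z-X|>h$. The definition of $E$ gives $|Z-X-E|\le h$, and $E\ge0$, so we must have $Z-X>0$. Thus $X=-\xi$, $\ell_0=\ell_1+\xi$, and $E\ge Z-X-h\ge\xi-\xi_0$. Together with (11), this gives

$$2\ell_0E=2\ell_1E+2\xi E\ge0.98\big(1-\xi^2+2\xi(\xi-\xi_0)\big)\ge0.98\,(1-\xi_0^2).$$

Now $1-\xi_0^2\ge1.96h-h^2$, and $2/h=\sqrt{1+\gamma^2}\ge0.8+0.6\gamma$. Therefore

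$$\frac{2\ell_0E}{h^2}\ge0.96\sqrt{1+\gamma^2}-0.98\ge0.576\gamma-0.212 .$$

By (18), $\ell_0$ times the right side of (15) is at least

$$0.364-0.576(1-\gamma)+(1-\gamma)^2\ge0.364-0.288^2>\tfrac14 .$$

Since $\ell_0$ times the left side is less than $\frac14$, this proves (15). ∎

## C. Analysis of the Spiral Attack

### C.1 Proof of Theorem 3

Take $\lambda=1$, let $G=f-\frac12$, and let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors.

**The honest users.** Give $2f-1=2G$ users the preferred model $0$. With $\chi=G/(2f)$, give $f$ users each of the two preferred models $-M\big(\chi\mathbf e_1\pm\sqrt{1-\chi^2}\,\mathbf e_2\big)$. By (3), as $M\to\infty$ and $\varepsilon\to0$, the gradient $\nabla\mathcal F$ converges uniformly on bounded sets to the gradient of

$$\Phi(x)=2G\sqrt{1+\|x\|^2}+Gx_1 .$$

This function is strictly convex, with minimizer $x^*=-\mathbf e_1/\sqrt3$. By the sphere argument of Appendix A.1, the minimizers of $\mathcal F$ exist and converge to $x^*$.

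**The path.** First move at speed $\frac14$ from $\rho^0$ straight to $x^*$, and then straight to $-r_0\mathbf e_1$, for a large $r_0$. If $\rho^0$ is close to $x^*$, then $\|\nabla\Phi\|\le G$ on both segments.

Next, use polar coordinates $(r,\varphi)$ in the plane of $\mathbf e_1$ and $\mathbf e_2$. Follow

$$\dot r=-G\Big(\frac{2r}{\sqrt{1+r^2}}+\cos\varphi\Big),\qquad r\dot\varphi=-\frac14$$

from $\varphi=\pi$ to $\varphi=0$. The radial component of $\dot x+\nabla\Phi(x)$ vanishes, and its angular component is $-\frac14-G\sin\varphi$. The whole curve is thus an $(f-\frac14)$-path of $\Phi$, and its speed is at most $3f$. Since $|d\ln r/d\varphi|\le12G$, it ends in finite time at a point $r_1\mathbf e_1$ with $r_1\ge r_0e^{-12\pi G}$.

**The parameters.** As $r_0\to\infty$, the gradient of $\Phi$ tends to $3G\mathbf e_1$ uniformly on the ball of radius $D+1$ around $r_1\mathbf e_1$. Fix $r_0$ so that $\|\nabla\Phi\|\ge3G-\frac14$ on this ball. Then fix $M$ and $\varepsilon$ so that $\rho^0$ is close enough to $x^*$, and so that $\|\nabla\mathcal F-\nabla\Phi\|\le\frac18$ on the ball and on the path.

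On the ball, we have $\|\nabla\mathcal F\|\ge3f-\frac{15}8>3f-2$. By Lemma 2, it contains no $(3f-2)$-poisonable model.

**The attack.** Let $\rho^t$ be the point of the path at time $\sum_{i<t}\eta_i$. These are the server's iterates if the Byzantine users send, in equal shares,

$$g^t=\frac{\rho^t-\rho^{t+1}}{\eta_t}-\nabla\mathcal F(\rho^t).$$

Since $\mathcal F$ is $H$-smooth, $\|g^t\|\le f-\frac14+\frac18+3fH\eta_t<f$. So every share is plausible. As $\sum_t\eta_t=\infty$, there is a last iterate on the path, and it lies within distance 1 of $r_1\mathbf e_1$. ∎

### C.2 Sharpness of Theorem 2

Let $a\ge b>G>0$, and take $\Phi(x)=(a+G)\sqrt{1+\|x\|^2}+Gx_1$. Far along the negative first axis, $\|\nabla\Phi\|<a$. Start there and follow the radial component of $-\nabla\Phi$, with $r\dot\varphi=-(b-G)/2$, until $\varphi=0$.

This is a $\frac{b+G}2$-path of $\Phi$. Its final gradient norm tends to $a+2G$ as the starting radius grows. Replacing the linear term by a distant anchor of weight $G$ gives a median objective, whose gradient is as close to $\nabla\Phi$ as we like along the path. Letting $G\to b$ shows that the bound $a+2b$ cannot be lowered. ∎
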